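\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{stassumption}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\argmin}{argmin}

\title{Time-varying constrained proximal dynamics in network games:
counterexamples and a short proof of a corrected convergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Cenedese, Belgioioso, Grammatico and Cao
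that their algorithm TV--Prox--GNWE converges to a persistent
equilibrium of a time-varying constrained network game. Three
examples show that the theorem is false as stated, for three
separate reasons. Assuming, as they do, that a persistent normalized
equilibrium exists, we prove its conclusion under corrected
hypotheses: the multiplier weights are inversely proportional to the
Perron--Frobenius eigenvector, the step sizes satisfy one norm
bound, and the time variation satisfies a gap condition, which
allows arbitrary switching among finitely many games. None of the
three can be deleted. The proof consists of one inequality and one
induction, and it invokes no convergence theorem. When the scaled
edge weights are bounded below, we remove the gap condition for
constrained consensus and for games with one strongly convex local
cost.
\end{abstract}

\section{Introduction}

\subsection{Motivation: Equilibrium seeking over changing networks}
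In a network game with proximal costs, each agent balances a private
objective against its distance from a weighted average of its
neighbors. Opinion dynamics and constrained consensus are of this
type \cite{G,CBKGC}. If the graph and the shared constraints change
with time, the natural target is a persistent equilibrium, that is,
a profile that is an equilibrium from some instant on. The main
result of \cite{CBGC} asserts that a primal--dual iteration,
TV--Prox--GNWE, approaches such a profile from every initial
condition. We ask when this holds and how simply it can be proved.

\subsection{Literature overview: Network games and corrected
proximal steps}
Proximal dynamics were analyzed for doubly stochastic networks in
\cite{G} and for row stochastic ones in \cite{CBKGC}. From the
latter we take the idea of weighting the agents by the left
Perron--Frobenius (PF) eigenvector.

The argument in \cite{CBGC} follows Brice\~no-Arias and Davis
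\cite{BD}. It splits a preconditioner into symmetric and skew parts,
studies an auxiliary operator in a time-varying metric, converts it
into another operator in a fixed metric, and then applies an
abstract convergence theorem.

A more direct estimate for corrected proximal steps goes back to
Tseng \cite{T} and to Solodov and Svaiter \cite{SS}. Non-symmetric
preconditioners are treated in general in \cite{Gi,BC}, and forward
corrections of best responses in \cite{LTB}. These results concern
the zeros of a single operator. For a finite family of
paracontractions applied in arbitrary order, convergence is due to
Elsner, Koltracht and Neumann \cite{EKN}.

\subsection{Paper contribution}
We do not prove \cite[Th.~1]{CBGC} as printed, because it is false.
Examples~\ref{ex:w}--\ref{ex:p} satisfy all its hypotheses and
violate its conclusion. They expose, in turn, the choice of the
multiplier weights, the step-size bounds, and the unrestricted time
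variation.

Theorem~\ref{th:main} keeps the standing assumptions, the iteration
derived in \cite{CBGC}, and the conclusion. It replaces the weight
rule and the step-size bounds, and it adds a gap condition on the
time variation. Theorem~\ref{th:app} dispenses with the gap
condition for two classes of games, given a lower bound on the
scaled edge weights.

The proof of Theorem~\ref{th:main} uses one fixed norm and the
iteration map itself. It needs no splitting of the preconditioner,
no maximal monotonicity, and no lemma of \cite{CBGC}. Its main
inequality is a two-point form of the estimate in \cite{T,SS}, and
its induction adapts the cluster-point argument of \cite{EKN}. The
two-point form makes the proof short: it gives both the descent and
the uniform continuity that the induction requires.

\section{Notation}

\subsection{Basic notation}
We write $\col(\cdot)$ for stacked vectors, $\diag(\cdot)$ for
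block-diagonal matrices, $\otimes$ for the Kronecker product and
$\one$ for the all-ones vector. For $P\succ0$, let
$\langle u,v\rangle_P:=u^\top Pv$, with vector and induced matrix
norm $\|\cdot\|_P$. The subscript is omitted when $P=I$.

\subsection{Operator-theoretic notation}
The indicator function, normal cone and projection of a closed
convex set $S$ are $\iota_S$, $N_S$ and $\proj_S$. The zero set of a
set-valued map $\cA$ is $\zer\cA$. For a proper, convex, lower
semi-continuous $f$, we use the following standard facts:
$p=\prox_{tf}(u)$ if and only if $(u-p)/t\in\partial f(p)$; this
point is continuous in $(t,u)$ for $t>0$; and
$\langle g-g',p-p'\rangle\ge0$ whenever $g\in\partial f(p)$ and
$g'\in\partial f(p')$. Projections and normal cones are the case
$f=\iota_S$.

\section{Mathematical setup and problem formulation}

\subsection{Mathematical formulation}
The model is that of \cite{CBGC}. Agent $i\in\{1,\dots,N\}$ has a
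strategy $x_i\in\R^n$, and $x:=\col(x_1,\dots,x_N)$. At time
$k=0,1,\dots$, the network has adjacency matrix $A(k)=[a_{ij}(k)]$.
The $M$ coupling constraints are $C(k)x\le c(k)$, where
$C(k)=[C_1(k),\dots,C_N(k)]$. With $\bar f_i:=f_i+\iota_{\Omega_i}$,
agent $i$ faces the problem
\begin{equation}\label{eq:game}
\begin{aligned}
\min_{y\in\R^n}\ &\bar f_i(y)
 +\tfrac12\big\|y-\textstyle\sum_j a_{ij}(k)x_j\big\|^2\\
\text{s.t.}\ &C_i(k)y+\textstyle\sum_{j\ne i}C_j(k)x_j\le c(k).
\end{aligned}
\end{equation}

\begin{stassumption}[Costs and constraints]
Each $\Omega_i$ is non-empty, compact and convex. Each $\bar f_i$ is
proper, convex and lower semi-continuous. Slater's condition holds
at every time.
\end{stassumption}

\begin{stassumption}[Network]
Each $A(k)$ is row stochastic, has a positive diagonal, and has a
strongly connected graph.
\end{stassumption}

Let $q(k)>0$ be a left PF eigenvector, so that
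$q(k)^\top A(k)=q(k)^\top$. We often omit $k$, and we set
$\bA:=A\otimes I_n$, $Q:=\diag(q)\otimes I_n$ and
$\bar Q:=\diag(Q,I_M)$.

\subsection{Equilibrium concept and primal--dual characterization}
\begin{definition}[p--GNWE]
A profile $x$ is a persistent generalized network equilibrium if,
for all large $k$ and all $i$, $x_i$ solves \eqref{eq:game}.
\end{definition}

A coordinator broadcasts $\sigma\in\R^M$, and agent $i$ uses the
multiplier $\alpha_i(k)\sigma$, where $\alpha_i(k)>0$. Put
$\Lambda:=\diag(\alpha)\otimes I_n$,
$\partial\bar f(x):=\prod_i\partial\bar f_i(x_i)$ and
$w:=\col(x,\sigma)$. The optimality conditions at time $k$ read
$0\in\cA_k(w)$, where
\begin{equation}\label{eq:op}
\cA_k(w):=\begin{bmatrix}
\partial\bar f(x)+(I-\bA)x+\Lambda C^\top\sigma\\
N_{\R^M_{\ge0}}(\sigma)+c-Cx
\end{bmatrix}.
\end{equation}

\begin{definition}[pn--ENWE]
A point $w$ is a persistent normalized extended network equilibrium
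if $w\in\zer\cA_k$ for all large $k$. The set of these points is
$\cE$.
\end{definition}

If $w\in\cE$, then $x$ is a p--GNWE. Indeed, the second row of
\eqref{eq:op} gives $\sigma\ge0$, $Cx\le c$ and
$\sigma^\top(c-Cx)=0$. By the first row, $x_i$ minimizes the cost in
\eqref{eq:game} plus $\alpha_i\sigma^\top C_i(y-x_i)$. This added
term is zero at $y=x_i$ and non-positive at every feasible $y$.

\begin{stassumption}[Existence]
For the weights $\alpha_i(k)$ in use, $\cE\ne\varnothing$.
\end{stassumption}

\subsection{The algorithm and the original claim}
Given positive $\delta_i(k)$, $\beta(k)$ and $\gamma(k)$, let
$t_i:=\delta_i/(1+\delta_i)$, $\delta:=\diag(\delta_i)\otimes I_n$
and
\[
\Phi:=\begin{bmatrix}\delta^{-1}+\bA&-\Lambda C^\top\\
C&\beta I_M\end{bmatrix}.
\]
With $\tilde w:=\col(\tilde x,\tilde\sigma)$, one step of
TV--Prox--GNWE is
\begin{subequations}\label{eq:alg}
\begin{align}
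\tilde x_i&=\prox_{t_i\bar f_i}\!\big(t_i[\delta_i^{-1}x_i
 +(\bA x)_i-\alpha_iC_i^\top\sigma]\big),\label{eq:alg1}\\
\tilde\sigma&=\proj_{\R^M_{\ge0}}
 \big(\sigma+\beta^{-1}(Cx-c)\big),\label{eq:alg2}\\
w^+&=w-\gamma\bar Q\Phi(w-\tilde w).\label{eq:alg3}
\end{align}
\end{subequations}
We write $F_k(w):=w^+$, so that $w(k+1)=F_k(w(k))$, and we call
$r_k(w):=w-\tilde w$ the residual.

This is the iteration derived in \cite[(15)--(16)]{CBGC}. Its
componentwise form \cite[(9c)]{CBGC} has the misprint $\delta_i$ for
$\delta_i^{-1}$. Our examples take $\delta_i=1$, so they apply to
both versions.

Theorem~1 of \cite{CBGC} claims that $x(k)$ converges to a p--GNWE
from every initial condition, provided that $\alpha_i=q_i$ and, at
every time,
\begin{equation}\label{eq:old}
\begin{gathered}
\min_i(\delta_i^{-1}+a_{ii})\ge\|\bA-\bA_{\rm d}\|+\|C-C\Lambda\|,\\
\max_i2q_i(\delta_i^{-1}+a_{ii})<R+\gamma^{-1},\\
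\|C-C\Lambda\|\le2\beta<\gamma^{-1}-\|C-C\Lambda\|.
\end{gathered}
\end{equation}
Here $\bA_{\rm d}$ is the diagonal part of $\bA$, and $R\ge0$ is a
sum of matrix norms. Our examples satisfy \eqref{eq:old} even with
$R$ replaced by $0$.

\subsection{On the failure of convergence}
All three examples satisfy the Standing Assumptions, with
$n=M=\delta_i=1$, $\alpha=q$ and $\sum_i\alpha_i=1$.

\begin{example}[weights]\label{ex:w}
Consider the static two-agent game with $\Omega_i=[-1,1]$,
$f_i(y)=-2\varepsilon y$, $C=\varepsilon[3\ \ 6]$, $c=0$ and
\[
A=I-\varepsilon L,\quad
L=\begin{bmatrix}3&-3\\-6&6\end{bmatrix},\quad
\alpha=q=\begin{bmatrix}2/3\\1/3\end{bmatrix}.
\]
Take $\beta=1$ and fix a small $\varepsilon>0$. The norms in
\eqref{eq:old} are $O(\varepsilon)$, so \eqref{eq:old} holds for all
$\gamma\le1/3$. Yet, for every sufficiently small $\gamma>0$ and
almost every initial condition, $x(k)$ does not converge to a
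p--GNWE. The only pn--ENWE is unstable, as we verify in
Appendix~\ref{app:ex}.
\end{example}

In the next two examples $N=1$, $A=q=\alpha=1$ and $f_1(y)=-by$. The
bounds \eqref{eq:old} then hold if $\gamma^{-1}>\max\{4,2\beta\}$.
While the projections are inactive, \eqref{eq:alg} reads
\begin{align*}
\tilde x&=x+\tfrac12(b-C\sigma),&x^+&=x+\gamma(b-C\tilde\sigma),\\
\tilde\sigma&=\sigma+\beta^{-1}(Cx-c),&
\sigma^+&=\sigma+\gamma(C\tilde x-c).
\end{align*}

\begin{example}[step sizes]\label{ex:s}
Let $\Omega_1=[-1,1]$, $b=C=4$, $c=0$, $\beta=2$ and $\gamma=1/5$.
Then $(0,1)\in\cE$ and
\[
\begin{bmatrix}x^+\\\sigma^+-1\end{bmatrix}
=\frac15\begin{bmatrix}-3&-4\\4&-3\end{bmatrix}
\begin{bmatrix}x\\\sigma-1\end{bmatrix},
\]
which is a rotation. Starting from $w(0)=(1/3,1)$, both $|\tilde x|$
and $|\tilde\sigma-1|$ are always at most $\sqrt5/3<1$, so the
projections stay inactive. Hence $x(k)=\frac13\cos k\varphi$ with
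$\cos\varphi=-3/5$, which does not converge.
\end{example}

\begin{example}[persistence]\label{ex:p}
Let $\Omega_1=[-6,6]$, $b=0$ and $C=\beta=8$. Take any
$\gamma\in(0,1/16)$, and put $\rho:=1-16\gamma$ and
$c(k):=-8\rho^k$. The constraint is $x\le-\rho^k$, so $(x,0)\in\cE$
for all $x\in[-6,0)$. Substitution shows that $w(k)=\rho^k(3,2)$ is
a trajectory, with $\tilde w(k)=\rho^k(-5,6)$. Thus $x(k)\to0$, a
point that is infeasible at every time.
\end{example}

The examples correspond to three steps of the proof in \cite{CBGC}.
That proof takes $\bar Q\cA_k$ to be monotone, although the terms
containing $C$ do not cancel when $\alpha=q$. It needs the skew part
of $\Phi$ to be small, which \eqref{eq:old} does not ensure.
Finally, it passes to the limit as if $\cA_k$ were constant.

\section{Convergence result}
We use one condition for each obstruction.
\begin{itemize}
\item[(C1)] \emph{Weights.} There is $\kappa>0$ with
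$\alpha_i(k)q_i(k)=\kappa$ for all $i,k$. We set
$P:=\diag(I_{Nn},\kappa I_M)$.
\item[(C2)] \emph{Step sizes.} There is $\theta<1$ with
$\|I-\gamma\bar Q\Phi\|_P\le\theta$ for all $k$.
\item[(C3)] \emph{Gap.} For each point $z$ there is $\eta>0$ such
that, for every $k$, either $r_k(z)=0$ or $\|r_k(z)\|_P\ge\eta$.
\end{itemize}

Conditions (C1) and (C2) can be met for any networks and
constraints. For (C1), scale $q(k)$ so that $\sum_iq_i^{-1}=N^2$,
and set $\alpha_i:=1/(N^2q_i)$. These weights sum to one. For doubly
stochastic networks they give $\alpha_i=q_i=1/N$, the choice in
\cite{CBGC}. For (C2), one may take $\theta\in(0,1)$ and
\[
\delta_i=\gamma q_i,\quad\beta=\gamma^{-1},\quad
\gamma\big(\max_iq_i+\sqrt\kappa\,\|C\|\big)\le\theta .
\]
Indeed, in this case
\[
\gamma\bar Q\Phi-I=\gamma\begin{bmatrix}Q\bA&0\\0&0\end{bmatrix}
+\gamma\begin{bmatrix}0&-\kappa C^\top\\C&0\end{bmatrix}.
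\]
The second matrix has $P$-norm $\sqrt\kappa\|C\|$. The first has
$P$-norm at most $\max_iq_i$, since $Q\bA$ is non-negative with row
and column sums $q_i$.

Condition (C3), in contrast, restricts the time variation and has no
counterpart in \cite{CBGC}. Note also that $\cE$ depends on
$\alpha$, so existence is now assumed for weights satisfying (C1).

\begin{theorem}\label{th:main}
Let the Standing Assumptions, (C1) and (C2) hold, and let $w(k)$ be
generated by \eqref{eq:alg} from any initial condition.
\begin{itemize}
\item[(i)] The sequence $w(k)$ is bounded, and
$\sum_k\|r_k(w(k))\|_P^2<\infty$.
\item[(ii)] If (C3) holds, then $w(k)$ converges to a pn--ENWE. In
particular, $x(k)$ converges to a p--GNWE.
\end{itemize}
More precisely, $w(k)$ converges to a pn--ENWE if and only if the
property in (C3) holds at one of its cluster points.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:der} and~\ref{app:proof}.
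\end{IEEEproof}

The gap condition can be checked on the game data
$d(k):=(A(k),\alpha(k),C(k),c(k))$.

\begin{corollary}\label{cor}
Let the Standing Assumptions, (C1) and (C2) hold, with $\delta_i(k)$
and $\beta(k)$ in a compact subset of $(0,\infty)$. Then (C3) holds,
and so $x(k)$ converges to a p--GNWE, in each of these cases:
\begin{itemize}
\item[(a)] $d(k)$ takes finitely many values, in any order;
\item[(b)] $d(k)$ is bounded and, for each of its cluster points,
all zeros of the corresponding operator \eqref{eq:op} lie in $\cE$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

None of (C1)--(C3) can be deleted from Theorem~\ref{th:main}(ii).
To see this, note that static data and parameters always satisfy
(C3). Also, a constant $\bar Q\Phi$ with positive definite symmetric
part satisfies (C2), with $P=I$, for small $\gamma$. Hence
Example~\ref{ex:w}, where
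$\bar Q\Phi=\diag(\frac43,\frac23,1)+O(\varepsilon)$, violates only
(C1). Example~\ref{ex:p}, where the symmetric part is $\diag(2,8)$,
violates only (C3) when $\gamma$ is small. Example~\ref{ex:s}
satisfies (C1) and (C3), and there $I-\gamma\bar Q\Phi$ is a
rotation, so even $\theta=1$ cannot be allowed.

\section{Application: Constrained consensus and strongly convex costs}
For two classes of games, the strategies converge without the gap
condition.

\begin{theorem}\label{th:app}
Let the Standing Assumptions, (C1) and (C2) hold. Suppose that, for
some $\omega>0$, $\gamma(k)q_i(k)a_{ij}(k)\ge\omega$ whenever
$a_{ij}(k)>0$. Then $x(k)$ converges to a p--GNWE from any initial
condition in each of these cases:
\begin{itemize}
\item[(a)] at least one $\bar f_i$ is strongly convex;
\item[(b)] $S:=\bigcap_i\argmin\bar f_i$ is non-empty, and each
$v\in S$ satisfies $C(k)(\one\otimes v)\le c(k)$ for all large $k$.
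\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

The consensus game simulated in \cite[Sec.~V]{CBGC} is of type (b).
There $\bar f_i=\iota_{\Omega_i}$, the sets $\Omega_i$ contain the
origin, and the constraints $|x_i-x_j|\le s(k)\one$, with $s(k)>0$,
hold at every consensus point.

\section{Conclusion and outlook}
The hypotheses of \cite[Th.~1]{CBGC} do not imply its conclusion.
Under (C1)--(C3), and given a persistent normalized equilibrium, the
conclusion follows from the single inequality \eqref{eq:key} below.
It would be useful to find further classes of games in which, as in
Theorem~\ref{th:app}, the gap condition is not needed.

\appendices

\section{Algorithm reformulation}\label{app:der}

\begin{lemma}\label{lem:inc}
For all $k$ and $w$, we have $\Phi\,r_k(w)\in\cA_k(\tilde w)$.
Moreover, $r_k(w)=0$ if and only if $w\in\zer\cA_k$.
\end{lemma}
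\begin{IEEEproof}
Equations \eqref{eq:alg1}--\eqref{eq:alg2} are equivalent to
\begin{align*}
\delta^{-1}(x-\tilde x)+\bA x-\tilde x-\Lambda C^\top\sigma
 &\in\partial\bar f(\tilde x),\\
\beta(\sigma-\tilde\sigma)+Cx-c&\in N_{\R^M_{\ge0}}(\tilde\sigma).
\end{align*}
Adding $(I-\bA)\tilde x+\Lambda C^\top\tilde\sigma$ to the first
line and $c-C\tilde x$ to the second gives the first claim. The two
lines hold with $\tilde w=w$ exactly when $0\in\cA_k(w)$.
\end{IEEEproof}

\section{Convergence proof}\label{app:proof}

\begin{lemma}\label{lem:key}
Assume (C1) and (C2), and let $\mu:=\sqrt{1-\theta^2}$. For all $k$,
$w$ and $w'$,
\begin{multline}\label{eq:key}
\|F_k(w)-F_k(w')\|_P^2+\mu^2\|r_k(w)-r_k(w')\|_P^2\\
\le\|w-w'\|_P^2 .
\end{multline}
\end{lemma}
\begin{IEEEproof}
Put $h:=w-w'$, $e:=r_k(w)-r_k(w')$ and $u:=\gamma\bar Q\Phi e$. Then
$F_k(w)-F_k(w')=h-u$ and $h-e=\tilde w-\tilde w'=:\col(y,\tau)$.

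Let $g_i\in\partial\bar f_i(\tilde x_i)$ and
$\nu\in N_{\R^M_{\ge0}}(\tilde\sigma)$ realize the inclusion of
Lemma~\ref{lem:inc} for $w$, and let $g_i',\nu'$ do so for $w'$.
Since $\sum_ja_{ij}=1$ and $\sum_iq_ia_{ij}=q_j$,
\[
y^\top Q(I-\bA)y=\tfrac12\textstyle\sum_{i,j}q_ia_{ij}\|y_i-y_j\|^2.
\]
In $\langle\bar Q\Phi e,h-e\rangle_P$, the terms containing $C$ are
$y^\top Q\Lambda C^\top\tau-\kappa\tau^\top Cy$. They cancel,
because $Q\Lambda=\kappa I$ by (C1). Therefore
\begin{multline}\label{eq:mono}
\langle u,h-e\rangle_P
=\gamma\sum_iq_i\langle g_i-g_i',y_i\rangle
 +\gamma\kappa\langle\nu-\nu',\tau\rangle\\
+\frac\gamma2\sum_{i,j}q_ia_{ij}\|y_i-y_j\|^2 ,
\end{multline}
and every term on the right is non-negative. Hence
\begin{align*}
\|h-u\|_P^2&\le\|h\|_P^2-2\langle u,e\rangle_P+\|u\|_P^2\\
&=\|h\|_P^2-\|e\|_P^2+\|e-u\|_P^2 .
\end{align*}
Finally, $\|e-u\|_P\le\theta\|e\|_P$ by (C2).
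\end{IEEEproof}

\subsection*{Proof of Theorem~\ref{th:main}}
(i) Let $\bar w\in\cE$. For all large $k$, Lemma~\ref{lem:inc} gives
$r_k(\bar w)=0$, hence $F_k(\bar w)=\bar w$, and \eqref{eq:key}
becomes
\begin{multline}\label{eq:fejer}
\|w(k+1)-\bar w\|_P^2+\mu^2\|r_k(w(k))\|_P^2\\
\le\|w(k)-\bar w\|_P^2 .
\end{multline}
Summing over $k$ proves (i).

(ii) By (i), $w(k)$ has a cluster point. Let $z$ be one at which the
property in (C3) holds, with constant $\eta$. Choose $K$ such that
$\|w(K)-z\|_P<\mu\eta/2$ and $\|r_k(w(k))\|_P<\eta/2$ for all
$k\ge K$. If $k\ge K$ and $\|w(k)-z\|_P<\mu\eta/2$, then
\eqref{eq:key} gives
\[
\|r_k(z)\|_P\le\|r_k(w(k))\|_P+\mu^{-1}\|w(k)-z\|_P<\eta .
\]
So $r_k(z)=0$ and $F_k(z)=z$, and \eqref{eq:key} yields
$\|w(k+1)-z\|_P\le\|w(k)-z\|_P$. By induction, these conclusions
hold for all $k\ge K$. Thus $z\in\cE$ by Lemma~\ref{lem:inc}. The
distance to $z$ is eventually non-increasing and tends to zero along
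a subsequence, so $w(k)\to z$.

Conversely, if $w(k)\to z\in\cE$, then only finitely many $r_k(z)$
are non-zero, so the property in (C3) holds at $z$.
\hfill$\blacksquare$

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{th:app}}
\label{app:cor}

\subsection*{Proof of Corollary~\ref{cor}}
If (C3) fails at $z$, then $0\ne r_k(z)\to0$ along a subsequence.
Refine it so that $d(k)$, $\delta_i(k)$ and $\beta(k)$ converge. The
residual is continuous in these quantities, and the proof of
Lemma~\ref{lem:inc} uses no property of the matrices. So $z$ is a
zero of \eqref{eq:op} for the limit data. In case (a), $d(k)$
eventually equals its limit along the subsequence. In case (b),
$z\in\cE$. Either way, $r_k(z)=0$ for large $k$ in the subsequence,
a contradiction. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:app}}
Fix $\bar w=\col(\bar x,\bar\sigma)\in\cE$, and use \eqref{eq:mono}
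with $w=w(k)$, $w'=\bar w$ and $k$ large. Then
$y=\tilde x(k)-\bar x$. By Theorem~\ref{th:main}(i), $h$ is bounded
and $e\to0$; in particular $x(k)-\tilde x(k)\to0$. By (C2),
$\|u\|_P\le2\|e\|_P$. So every term in \eqref{eq:mono} tends to
zero. Each graph is strongly connected, and the self-loops give
$\gamma q_i\ge\omega$. Hence, for all $i,j$,
\[
y_i-y_j\to0,\qquad\langle g_i-g_i',y_i\rangle\to0 .
\]

(a) Strong convexity gives $y_i\to0$ for one agent, and therefore
for all. So $x(k)\to\bar x$.

(b) Here $\col(\one\otimes v,0)\in\cE$ for every $v\in S$. Take
$\bar w$ of this form, so that $g_i'=0$. Then
\[
0\le\bar f_i(\tilde x_i(k))-\min\bar f_i
\le\langle g_i,y_i\rangle\to0 .
\]
By lower semi-continuity and $y_i-y_j\to0$, every cluster point of
$x(k)$ has the form $\one\otimes v$ with $v\in S$.

We finish with Opial's argument \cite{O}. Let $p,p'$ be two cluster
points. Applying \eqref{eq:fejer} to $\col(p,0)$ and $\col(p',0)$
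shows that $\|x(k)-p\|^2-\|x(k)-p'\|^2$ converges. Its limit equals
both $-\|p-p'\|^2$ and $\|p-p'\|^2$, so $p=p'$. Thus $x(k)\to p$,
which is a p--GNWE. \hfill$\blacksquare$

\section{Verification of Example~\ref{ex:w}}\label{app:ex}
The data are static, so we drop the index $k$ from $\cA$, $F$ and
$r$. Note that $\Lambda C^\top=2\varepsilon\one$ and
$C\one=9\varepsilon$.

\emph{1) The only zero of $\cA$ is $\bar w=(0,0,1)$.}
The first row of \eqref{eq:op} reads
$0\in N_{[-1,1]^2}(x)+Lx+2(\sigma-1)\one$, and $\bar w$ is a zero.
Consider any zero. If $\sigma<1$, a smallest coordinate $x_i$ has
$(Lx)_i\le0$ and must equal $1$. Then $x=\one$, which is infeasible.
If $\sigma>1$, symmetrically $x=-\one$, which contradicts
$\sigma Cx=0$. So $\sigma=1$. Now $x_i>x_j$ would give $(Lx)_i>0$
and force $x_i=-1$, which is impossible. Hence $x_1=x_2$, and $Cx=0$
gives $x=0$.

\emph{2) If $x(k)$ tends to a p--GNWE $x^*$, then $w(k)\to\bar w$.}
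If $Cx^*<0$, the coupling constraint is inactive in each convex
problem \eqref{eq:game}, so $\col(x^*,0)\in\zer\cA$, contrary to 1).
Thus $Cx(k)\to0$. With $s:=\max\{0,-\sigma\}$, \eqref{eq:alg2} gives
$\tilde\sigma-\sigma=s+o(1)$.

Since $x^+-x\to0$, the first row of \eqref{eq:alg3} gives
$(I+A)(\tilde x-x)=2\varepsilon s\one+o(1)$. As $I+A$ is invertible
and $(I+A)\one=2\one$, we get $\tilde x-x=\varepsilon s\one+o(1)$.
The second row then reads
\[
\sigma^+=\sigma+\lambda s+o(1),\qquad
\lambda:=\gamma(1+9\varepsilon^2)\in(0,1).
\]
Hence $s^+\le(1-\lambda)s+o(1)$, so $s\to0$ and $r(w(k))\to0$.

The sequence $\sigma(k)$ is also bounded above, because a large
$\sigma$ gives $\tilde x=-\one$, whereas $C\tilde x(k)\to0$. So
$w(k)$ is bounded and all its cluster points are zeros of $r$. By
Lemma~\ref{lem:inc} and 1), $w(k)\to\bar w$.

\emph{3) Almost no trajectory tends to $\bar w$.}
Near $\bar w$ the projections are inactive. There
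$r(w)=\varepsilon D^{-1}T(w-\bar w)$ and $\Phi=D-\varepsilon T$,
where $D:=\diag(2,2,1)$ and
\[
T:=\begin{bmatrix}3&-3&2\\-6&6&2\\-3&-6&0\end{bmatrix},\quad
\bar QT=\begin{bmatrix}2&-2&4/3\\-2&2&2/3\\-3&-6&0\end{bmatrix}.
\]
So, locally,
$F(w)-\bar w=(I-\gamma\varepsilon B_\varepsilon)(w-\bar w)$ with
$B_\varepsilon:=\bar QT-\varepsilon\bar QTD^{-1}T$.

The characteristic polynomial of $B_0$ is
$\zeta^3-4\zeta^2+8\zeta-36$. It equals $-4$ at $\zeta=4$, so it has
a real root larger than $4$. The three roots sum to $4$, so one has
negative real part. The same holds for $B_\varepsilon$ when
$\varepsilon$ is small. Consequently, for every $\gamma>0$, the
matrix $I-\gamma\varepsilon B_\varepsilon$ has an eigenvalue of
modulus greater than one. If $w(k)\to\bar w$, a corresponding left
eigenvector must annihilate $w(k)-\bar w$ for all large $k$. Thus
$w(k)$ eventually lies in a fixed proper affine subspace
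$V\subset\R^3$.

Finally, $r$ is Lipschitz and independent of $\gamma$. For small
$\gamma$ we therefore have $\|F(w)-F(w')\|\ge\frac12\|w-w'\|$ for
all $w,w'$, so preimages of null sets under $F$ are null. The set
$\bigcup_{k\ge0}F^{-k}(V)$ is then null. By 2), it contains every
initial condition from which $x(k)$ converges to a p--GNWE.
\hfill$\blacksquare$

\end{document}
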